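# The end of the binarsity path: an exact law of overfitting for one-hot encoded features

Claude

*Autonomous unpublished manuscript*

## Abstract

Binarsity is a total-variation penalization for one-hot encodings of continuous features. When the encoded dimension far exceeds the sample size $n$, its regularization path ends at a predictor that fits every noisy label. We determine how this predictor behaves on new data, for $p$ independent raw features with $\log n\ll p\ll n/\log n$. In regression, it is asymptotically the best additive predictor plus an independent Gaussian error whose variance is exactly the residual variance. In classification, we compute its limiting margin and test error. For a one-feature rule flipped with probability $\eta$, the excess error is $\eta^{9/4+o(1)}$. The same laws hold for the maximal $\ell_1$-margin combination of decision stumps. We also locate the number of features at which the regression law changes. It is of order $n$ for constant weights, and smaller by a logarithmic factor for the square-root weights of binarsity, which can therefore overfit benignly with $p=o(n)$.

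## 1 Introduction

Cutting each of $p$ continuous features into $D$ bins turns a linear model into an additive one with $d=pD$ weights. To prevent overfitting, Alaya, Bussy, Gaïffas and Guilloux [1] penalize a weighted total variation within each block. They call this penalization *binarsity*, and they study it at a strength that dominates the noise.

**The other end of the path.** If $d\gg n$, the penalization still acts when its strength tends to zero, since it selects one of the many predictors that fit the labels exactly. How much does this predictor overfit? Is the answer governed by $d$, by $p$, or by the weights?

**Interpolation with an $\ell_1$ norm.** Precise risks are known for Gaussian features, in classification [2] and in regression [3, 4]; see [5] for a recent study motivated by boosting. Universality theorems extend such formulas to other designs of dimension proportional to $n$ [6, 7, 8]. Our setting is outside their scope. The ratio $d/n$ diverges, the blocks have diverging length, and some predictors of small binarsity have far from Gaussian outputs.

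**Stumps and boosting.** With constant weights, binarsity is the fusion penalty of [9], and also the $\ell_1$ norm of an expansion in decision stumps. Up to the treatment of the intercept, the end of its path is therefore the maximal-margin classifier associated with boosted stumps [10]. Boosting forever can be inconsistent in dimension one [11], and experiments indicate that stumps overfit in higher dimension too [12]. Worst-case margins of stumps are studied in [13] through the discrepancy of permutations. We know of no earlier formula for their limiting margin or test error with many features. A finite, nonzero limiting excess risk is called *tempered* in [14]. The classical example is the nearest-neighbor rule [15].

**Main contribution.** We give the limiting law of the predictions and the leading constant of the least binarsity, for regression and classification. The labels need not follow an additive model. Over a wide range of $(p,D)$, the law depends neither on $p$, nor on $D$, nor on the choice between the two sets of weights.

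The proof uses Gordon's inequality, as in [2, 3], and a row-by-row comparison in the manner of [6]. It has three further ingredients: a Brownian scaling law for one block, a splitting of every cheap predictor into a nearly Gaussian part and a part of negligible entropy, and an exact correction of approximate fits.

**Organization of the paper.** Section 2 sets up the problem and Section 3 states the results. Section 4 discusses their limits, and Section 5 contains the proofs.

**Notations.** We write $[x]_K$ for the point of $[-K,K]$ nearest to $x$, and "whp" for "with probability tending to one". The variable $Z$ is standard Gaussian and independent of everything else. Its distribution function is $\Phi$.

## 2 The interpolant of least binarsity

We observe independent copies $(x_i,y_i)_{i\le n}$ of $(X,Y)$.

**Binarization.** The $p$ features are independent and continuous, and each is cut at its population quantiles. We may thus take $X$ uniform on $[0,1]^p$, with $D$ equal bins per feature. A linear predictor on the encoded features, with an intercept, is an *additive step function*
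$$f(x)=f_0+\sum_{j=1}^p f_j(x_j),$$
where $f_j$ equals $\theta_{j,k}$ on the $k$-th bin.

**Binarsity.** Set
$$\operatorname{bina}(f)=\sum_{j=1}^pT(f_j),\qquad T(f_j)=\sum_{k=2}^Dw_k|\theta_{j,k}-\theta_{j,k-1}|.$$
The intercept is not penalized, so the linear constraints of [1] only fix the additive constants in the $f_j$. We consider two sets of weights:

- *flat weights*, $w_k=1$, for which we put $\Lambda(x)=1$;
- *square-root weights*, $w_k=\sqrt{(D-k+1)/D}$, for which we put $\Lambda(x)=\log x$.

Up to a common factor, the latter are the population version of the weights of [1]. In both cases, let $L=\Lambda(d/n)$.

**Goodness-of-fit.** An additive step function is an *interpolant* if $f(x_i)\in I(y_i)$ for all $i$. Here $I(y)=\{y\}$ in regression, and $I(y)=\{z:yz\ge1\}$ in classification, with labels $\pm1$. Let $\mathcal B_n$ be the least binarsity of an interpolant. The minimizers are the end points of the least-squares path, or of the logistic path normalized by its margin, as in [10]. In classification, $1/\mathcal B_n$ is the maximal margin.

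**Assumption 1.** For a fixed $s$, the pair $(X_S,Y)$, where $X_S=(X_1,\dots,X_s)$, has a fixed law and is independent of the other features. Let $\mathcal A$ be the space of square-integrable additive functions of $X_S$.

- In regression, $\mathbb EY^2<\infty$ and $\sigma^2=\min_{h\in\mathcal A}\mathbb E(Y-h(X))^2>0$.
- In classification, $\eta_0\le\mathbb P(Y=1\mid X)\le1-\eta_0$ for some $\eta_0>0$.

**Assumption 2.** As $n\to\infty$,
$$d/n\to\infty,\qquad D\log n=o(n),\qquad pL/n\to\gamma\in[0,\infty).$$

These conditions imply $D\to\infty$ and $\log n\ll p=O(n)$.

Interpolants $\hat f$ are *nearly optimal* if $\operatorname{bina}(\hat f)/\mathcal B_n\to1$ in probability. By Chernoff's bound, all bins contain $(1+o(1))n/D$ samples whp. Hence the minimizers for the empirical weights of [1] are nearly optimal for the square-root weights.

## 3 Theoretical guarantees

Define
$$\ell(y,z)=\operatorname{dist}(z,I(y))^2,\qquad Q(h,r)=\mathbb E\,\ell(Y,h(X)+rZ).$$
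We write $\hat f\rightsquigarrow h+rZ$ if, for a new observation $(X,Y)$,
$$\mathbb E[\Psi(X_S,Y,\hat f(X))\mid\text{data}]\to\mathbb E\,\Psi(X_S,Y,h(X)+rZ)\quad\text{in probability}$$
for every bounded measurable $\Psi$ that is uniformly Lipschitz in its last argument.

### 3.1 A general law of overfitting

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\gamma=0$. The problem*
$$q^*=\min_{h\in\mathcal A,\ r>0}\frac{Q(h,r)}{r}\tag{1}$$
*has a unique solution $(h^*,r^*)$. Interpolants exist whp, and*
$$\frac{\sqrt{pL}}{n}\,\mathcal B_n\to\frac{\sqrt6}{2\pi}\,q^*\quad\text{in probability}.$$
*Every sequence of nearly optimal interpolants satisfies $\hat f\rightsquigarrow h^*+r^*Z$.*

**Corollary 1 (regression).** *In Theorem 1, $h^*$ is the best additive predictor, $r^*=\sigma$ and $q^*=2\sigma$.*

So predictions clipped at level $K$ have a limiting squared test error that tends to $2\sigma^2$ as $K\to\infty$. This is the factor two of the nearest-neighbor rule. Here it holds with a diverging number of irrelevant features, and the added error is Gaussian whatever the law of the noise.

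**Corollary 2 (classification).** *In Theorem 1, the test error of $\operatorname{sign}\hat f$ converges in probability to $\mathbb E\,\Phi(-Yh^*(X)/r^*)$. This exceeds the Bayes error unless $\mathbb P(Y=1\mid X)=1/2$ almost surely.*

*If $Y$ is a $\pm1$-valued function of $X_1$, flipped independently with probability $\eta<1/2$, then the limit is $\eta+\eta^{9/4+o(1)}$ as $\eta\to0$.*

For comparison, the nearest-neighbor rule in fixed dimension has excess error $\eta(1-2\eta)$. The next result removes the bins, and so covers arbitrary combinations of stumps.

**Corollary 3 (free cut-points).** *Let Assumption 1 hold, and let $\log^2n\ll p\ll n$. Allow each $f_j$ to be any step function on $[0,1]$, and let $T$ be its total variation. Then Theorem 1 and Corollaries 1 and 2 hold with $L=1$.*

### 3.2 The critical number of features

Let $V$ be the space of centered step functions on the $D$ bins, with the norm of $L^2[0,1]$. Let $\operatorname{prox}_\lambda$ be the proximal operator of $\lambda T$ on $V$. For $g$ standard Gaussian in $V$, put
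$$\mathcal E(\lambda)=\mathbb E\|\operatorname{prox}_\lambda(g)\|^2,\qquad \mathcal E_\infty(t)=\lim_{D\to\infty}\mathcal E(t)/\Lambda(D).$$
Lemma 1 below shows that the limit exists.

**Theorem 2.** *Consider regression under Assumptions 1 and 2 with $\gamma>0$. The function $t\mapsto(1-\gamma\mathcal E_\infty(t))/t^2$ has a unique maximizer $t_\gamma>0$, and $a_\gamma=\gamma\mathcal E_\infty(t_\gamma)$ lies in $(0,1)$. We have $\mathcal B_n/\sqrt n\to\sigma\sqrt{1-a_\gamma}/t_\gamma$ in probability. Nearly optimal interpolants satisfy*
$$\hat f\rightsquigarrow h^*+\sigma\sqrt{v(\gamma)}\,Z,\qquad v(\gamma)=\frac{a_\gamma}{1-a_\gamma},$$
*where $h^*$ is the best additive predictor. Moreover, $v(\gamma)\to1$ as $\gamma\to0$, and $\liminf_{\gamma\to\infty}v(\gamma)=0$.*

Thus the condition $pL=o(n)$ of Theorem 1 cannot be relaxed to $pL=O(n)$.

Theorem 2 also separates the two sets of weights. Take $D=\lfloor\sqrt n\rfloor$ and $p=\lfloor2\gamma n/\log n\rfloor$, and let $\gamma$ grow slowly enough along values where $v(\gamma)\to0$. A diagonal argument gives a sequence with $p=o(n)$ for which the minimizers with square-root weights satisfy $\hat f\rightsquigarrow h^*$. On the same data, flat weights give $\hat f\rightsquigarrow h^*+\sigma Z$.

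## 4 Conclusion

Once $d\gg n$, overfitting at the end of the binarsity path is governed by $pL/n$. While this ratio is small, the limit is given by (1), and refining the bins further does not change it.

The results concern the law of the predictions. They cover classification error and bounded Lipschitz losses, and they bound the unclipped squared risk from below. We do not prove that this last risk converges. We also leave open the cases of dependent features and of fixed $p\ge2$.

## 5 Proofs

### 5.1 A single feature

The norm of $\operatorname{prox}_\lambda(z)$ is the distance from $z$ to the ball of radius $\lambda$ for the norm dual to $T$. It is convex in $(z,\lambda)$ and 1-Lipschitz in $z$. Moreover,
$$\|\operatorname{prox}_\lambda(z)\|=\max_{\|u\|\le1}\{\langle z,u\rangle-\lambda T(u)\},\tag{2}$$
and the maximum is attained in the direction of $\operatorname{prox}_\lambda(z)$.

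Let $B$ be a Brownian motion, and call $\int F'^2$ the *energy* of a path $F$. Let $\mathcal E^{\rm pin}(A)$ be the expected least energy of a path with $|F-B|\le1$ on $[0,A]$ that equals $B$ at both ends. Define $\mathcal E^{\rm free}(A)$ likewise, without the end conditions. The square roots of such least energies are finite and 1-Lipschitz along the Cameron–Martin space, so they have all moments. We use the known limit
$$\mathcal E^{\rm pin}(A)/A\to c_0=\pi^2/24\qquad(A\to\infty).$$
Its existence is due to [16] and its value to [17]. The value enters only the constant $\sqrt6/(2\pi)$.

**Lemma 1.**

*(a) If $\lambda\to0$ and $D\lambda^2\to\infty$, then $\mathcal E(\lambda)\sim c_0\lambda^{-2}\Lambda(D\lambda^2)$.*

*(b) For $t>0$, the limit $\mathcal E_\infty(t)$ exists in $(0,\infty)$. It satisfies $t^2\mathcal E_\infty(t)\to c_0$ as $t\to0$, and it decays faster than any power of $t$ at infinity.*

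**Proof.** Reverse the interval, so that a cut at $x$ has weight $w(x)=1$ or $w(x)=\sqrt x$. The dual ball consists of the functions whose primitive is bounded by $\lambda w$ on the grid. On the grid, the primitive of $g$ is distributed as the bridge $B(x)-xB(1)$. Adding back the linear part shows that $\mathcal E(\lambda)+1$ is the expected least energy of a path that equals $B$ at $0$ and $1$ and satisfies $|F-B|\le\lambda w$ on the grid.

We use two observations.

First, $\sqrt{\mathcal E^{\rm pin}(A)}\le\sqrt{\mathcal E^{\rm free}(A)}+C$ for $A\ge2$. Indeed, on each of the two unit end intervals, replace the free optimum $F$ by $(1-\chi)F+\chi F_1$. Here $F_1$ is the pinned optimum on that interval, and $\chi$ is linear, equal to one at the outer end and zero at the inner end. The new path is admissible, and Minkowski's inequality gives the claim. Hence $\mathcal E^{\rm free}(A)/A\to c_0$.

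Second, suppose that on a fixed interval the mesh of the grid tends to zero and the widths converge uniformly. Then the limit inferior of the expected least energy is at least its value for the continuous constraint. This follows from weak compactness of paths of bounded energy and Fatou's lemma.

(a) For flat weights, Brownian scaling gives the upper bound $\mathcal E^{\rm pin}(\lambda^{-2})$. For the lower bound, take $\lfloor1/(A\lambda^2)\rfloor$ disjoint intervals of length $A\lambda^2$. Each contributes at least $\mathcal E^{\rm free}(A)-o(1)$. Let $A\to\infty$.

For square-root weights, cut at the points $(1+A\lambda^2)^{-l}$. Stop at the first one, $x_0$, below $\sqrt{\log(D\lambda^2)}/(D\lambda^2)$. This gives $(1+o(1))\log(D\lambda^2)/(A\lambda^2)$ intervals. After rescaling, each has length $A$, half-width between $1$ and $1+o(1)$, and vanishing mesh. Pinning the path at the cuts costs at most $\mathcal E^{\rm pin}(A)$ per interval, and each interval contributes at least $\mathcal E^{\rm free}(A)-o(1)$. On $[0,x_0]$, linear interpolation of $B$ costs at most $Dx_0+1$, which is negligible. Again let $A\to\infty$.

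(b) For flat weights, the second observation identifies $\mathcal E_\infty(t)$ as the expected least energy of a path that vanishes at both ends and stays within $t$ of the bridge. This energy is nonincreasing in $t$, and it is nonzero exactly when the bridge leaves $[-t,t]$. Positivity follows, and so does the decay, by Cauchy–Schwarz.

For square-root weights, consider the pinned and free problems on $[1,e^A]$ with half-width $t\sqrt x$, for integer $A$. By scale invariance, their expected energies are respectively subadditive and superadditive in $A$. They are finite and positive, and the first observation applies with end intervals of ratio $e$. Divided by $A$, they therefore have a common limit in $(0,\infty)$. Cutting $[\sqrt{\log D}/D,1]$ into intervals of ratio $e^A$, as in (a), identifies this limit with $\mathcal E_\infty(t)$.

For the decay, let $F_1$ be the optimum for half-width $\sqrt x$, pinned at all the points $e^l$. For $t\ge2$, the path $F=F_1-[F_1]_{(t-1)\sqrt x}$ is admissible for the free problem, and $|F'|\le|F_1'|+t/\sqrt x$. It vanishes on $[e^l,e^{l+1}]$ unless $|B(x)|>(t-2)\sqrt x$ somewhere in that interval. Hence
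$$\mathcal E_\infty(t)\le Ct^2\,\mathbb P\big(\max\nolimits_{[1,e]}|B|>t-2\big)^{1/2}.$$

In both cases, the behavior at zero follows from (a), by letting $t\to0$ slowly compared with $D\to\infty$. $\square$

### 5.2 Gaussian widths

Set $\lambda_n=\sqrt{c_0pL/n}$ if $\gamma=0$, and $\lambda_n=1$ otherwise. In both cases $\lambda_n^2\asymp pL/n$, $D\lambda_n^2\to\infty$ and $\Lambda(D\lambda_n^2)\sim L$. Lemma 1 gives, for every $t>0$,
$$\frac pn\,\mathcal E(t\lambda_n)\to a(t)=\begin{cases}t^{-2}&\text{if }\gamma=0,\\ \gamma\mathcal E_\infty(t)&\text{if }\gamma>0.\end{cases}\tag{3}$$
The function $\sqrt a$ is positive and convex, with $a(0+)=\infty$ and $a(\infty)=0$. For $c>0$ and $r\ge0$, define
$$\omega(c,r)=\inf_{t>0}\big\{tc+r\sqrt{a(t)}\big\}.$$
This function is continuous and nondecreasing, and it is strictly increasing in $c$ when $r>0$. Also $\omega(c,0)=0$, and $\omega(c,r)=o(r)$ as $r\to\infty$.

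Identify $H=V^p$ with the centered additive step functions, so that $\|u\|^2=\mathbb Eu(X)^2$. We have $u(x)=\langle\phi(x),u\rangle$, where $\phi(X)$ is isotropic and has independent blocks of norm at most $\sqrt D$. Put
$$\Omega(f)=\frac{\lambda_n}{\sqrt n}\operatorname{bina}(f),\qquad\|u\|_{\max}=\max_j\|u_j\|_\infty,$$
$$\mathcal U(c,r)=\{u\in H:\Omega(u)\le c,\ \|u\|\le r\}.$$
From now on, $g$ is standard Gaussian in $H$ and $\operatorname{prox}_\lambda$ acts block by block. Formula (2) then holds with $\operatorname{bina}$ in place of $T$.

**Lemma 2.** *Fix $c,r>0$.*

*(i) We have $\limsup n^{-1/2}\,\mathbb E\sup_{\mathcal U(c,r)}\langle g,u\rangle\le\omega(c,r)$. Moreover, $n^{-1/2}\langle g,u\rangle\le\omega(c,\|u\|)+o_P(1)$ uniformly on $\mathcal U(c,r)$.*

*(ii) The maximum of $n^{-1/2}\langle g,u\rangle$ over those $u\in\mathcal U(c,r)$ with $\|u\|_{\max}\le(D\log n/n)^{1/4}$ is at least $\omega(c,r)-o_P(1)$.*

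*(iii) We have $\limsup\mathbb E\sup_{\mathcal U(c,r)}\frac1n\sum_i|u(x_i)|\le r+4\omega(c,r)$.*

**Proof.** (i) Let $F_n(t)=n^{-1/2}\|\operatorname{prox}_{t\lambda_n}(g)\|$. Its variance is at most $1/n$, so (3) gives $F_n(t)\to\sqrt{a(t)}$ in $L^2$. By (2),
$$n^{-1/2}\langle g,u\rangle\le t\,\Omega(u)+\|u\|F_n(t).$$
By Dini's theorem, finitely many values of $t$ approximate $\omega(c,\cdot)$ uniformly on $[0,r]$. Both claims follow.

(ii) By Lagrange duality, the maximum equals $\min_{t\ge0}\{tc+G_n(t)\}$. Here $G_n(t)$ is the maximum of $n^{-1/2}\langle g,u\rangle-t\Omega(u)$ under the constraints on $\|u\|$ and $\|u\|_{\max}$.

Total-variation denoising preserves the mean and does not increase the supremum norm, and $\|g\|_{\max}=O_P(\sqrt{D\log n})$. For fixed $t>0$, the multiple of $\operatorname{prox}_{t\lambda_n}(g)$ of norm $r$ therefore satisfies the constraints whp. So $G_n(t)\to r\sqrt{a(t)}$ in probability. Since $G_n$ is nonnegative and nonincreasing, a fine finite grid of values of $t$ concludes.

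(iii) Let $\xi_i$ be independent standard Gaussians, and put $z=n^{-1/2}\sum_i\xi_i\phi(x_i)$. Symmetrization and contraction bound the expectation by
$$r+\sqrt{2\pi/n}\;\mathbb E\sup_{\mathcal U(c,r)}\langle z,u\rangle.$$
Suppose that no bin has more than $2n/D$ samples. Given the features, each block $z_j$ is then Gaussian with covariance at most twice the identity. By convexity, $\mathbb E\|\operatorname{prox}_{\sqrt2\lambda}(z_j)\|^2\le2\mathcal E(\lambda)$. As in (i), the second term is at most $2\sqrt\pi\,\omega(c,r)+o(1)$.

The excluded event has probability at most $de^{-n/(3D)}$. On it, the conditional expectation of the supremum is at most $r\sqrt d$, so its contribution vanishes. $\square$

By (i) and Sudakov's inequality, for fixed $\varepsilon>0$ every $\varepsilon$-separated subset of $\mathcal U(c,r)$ has $e^{O(n)}$ elements.

### 5.3 Comparison with Gaussian features

Here and in Proposition 2, $I(y)$ may be any measurable family of closed intervals with $\mathbb E\ell(Y,0)<\infty$.

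Consider a sequence of pairs $(h,U)$, where $h=h_0+\sum_jh_j$ is an additive step function and $U\subset H$. Call it *admissible* if
$$\sup_{u\in U}\|u\|=O(1),\qquad\Big(1+\sum_{j=1}^p\mathbb P(h_j(X_j)\ne0)\Big)\sup_{u\in U}\|u\|_{\max}\to0.$$

**Lemma 3.** *Let $(h,U)$ be admissible and fix $k$. Replacing each $u^l(X)$ by $\langle g,u^l\rangle$ in*
$$\mathbb E\,\Psi\big(X_S,Y,h(X);u^1(X),\dots,u^k(X)\big),$$
*with $g$ independent of $(X,Y)$, changes this expectation by $o(1)$. This is uniform over $u^1,\dots,u^k\in U$, and over measurable $\Psi$ with a given bound and a given Lipschitz constant in the last $k$ arguments.*

**Proof.** Let $X'$ be an independent copy of $X$. Put $\tilde X_j=X_j$ if $j>s$ and $h_j(X_j)=h_j(X_j')=0$, and put $\tilde X_j=X_j'$ otherwise. Given $X_S$, $Y$ and all the $h_j(X_j)$, the vector $\tilde X$ is uniform on $[0,1]^p$. It is therefore independent of them.

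On average, $\tilde X$ differs from $X$ in at most $s+2\sum_j\mathbb P(h_j(X_j)\neq0)$ coordinates. Hence $\mathbb E|u^l(X)-u^l(\tilde X)|\to0$ uniformly. Finally, $(u^l(\tilde X))_{l\le k}$ is a sum of independent, centered, uniformly small vectors, with bounded covariance $(\langle u^l,u^{l'}\rangle)$. The Lindeberg–Feller theorem concludes. $\square$

Let $g_1,\dots,g_n$ be independent copies of $g$, independent of the data.

**Lemma 4.** *Let $(h,U)$ be admissible, with $\log|U|=O(n)$. Take either $\psi=\ell\wedge1$, or $\psi=\ell$ with $h$ uniformly bounded. Put*
$$M_n=\min_{u\in U}\frac1n\sum_i\psi\big(y_i,h(x_i)+u(x_i)\big),$$
*and define $M_n'$ with $\langle g_i,u\rangle$ in place of $u(x_i)$. Then $\mathbb EM_n-\mathbb EM_n'\to0$.*

**Proof.** Fix $\beta>0$. Replacing the minimum by $-(\beta n)^{-1}\log\sum_u\exp(-\beta\sum_i\psi)$ causes an error $O(1/\beta)$. Now exchange the rows one at a time. Given the other rows, an exchange changes the expectation by $(\beta n)^{-1}(\mathbb E\log R-\mathbb E\log R')$, where
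$$R=\int e^{-\beta\psi(Y,h(X)+u(X))}\,\mu(du),$$
$\mu$ is a probability on $U$, and $R'$ is the Gaussian counterpart of $R$.

Both variables lie in $[0,1]$. By Lemma 3, their $k$-th moments differ by $o(1)$ for every $k$, uniformly in $\mu$. By polynomial approximation, the same holds for the expectations of $\log(R\vee\varepsilon)$ and $\log(R'\vee\varepsilon)$.

Jensen's inequality gives $0\le-\log R\le\beta\int\psi\,d\mu$. The right side is uniformly integrable: either $\psi\le1$, or
$$\psi\le3\big(\ell(Y,0)+h(X)^2+u(X)^2\big)\quad\text{with}\quad\mathbb Eu(X)^4=O(1).$$
The same applies to $R'$. So each exchange costs $o(1/n)$. Sum over the rows and let $\beta\to\infty$. $\square$

Write $Gu=(\langle g_i,u\rangle)_{i\le n}$. Let $\mathcal K\subset\mathbb R^n$ be a fixed product of closed intervals, let $U\subset H$ be compact, and let $\zeta\sim N(0,I_n)$ be independent of $g$. Put
$$\Delta=\min_{u\in U}\operatorname{dist}(Gu,\mathcal K),\qquad\Delta'=\min_{u\in U}\big\{\operatorname{dist}(\|u\|\zeta,\mathcal K)-\langle g,u\rangle_+\big\}.$$
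Gordon's theorem [18] and its convex converse [19] give
$$\mathbb P(\Delta<x)\le2\,\mathbb P(\Delta'\le x),\tag{4}$$
$$\mathbb P(\Delta>0)\le2\,\mathbb P(\Delta'\ge0)\quad\text{if }U\text{ is convex}.\tag{5}$$
To obtain this form, write $\operatorname{dist}(Gu,\mathcal K)$ as the maximum of $z^\top Gu-\sup_{v\in\mathcal K}z^\top v$, over those $z$ in the unit ball where the supremum is finite. The auxiliary objective of those theorems is always at least the expression in braces. It equals the positive part of that expression when $\langle g,u\rangle\ge0$.

### 5.4 Construction of an interpolant

**Proposition 1.** *Suppose that $Q(h,r)<\omega(c,r)^2$ for some $h\in\mathcal A$ and $r>0$. Then whp there is an interpolant with $\Omega(f)\le c$.*

**Proof.** By continuity of $Q$, we may assume that the components of $h$ are Lipschitz. Their bin averages define step functions $h_n$ with $h_n\to h$ uniformly and $\Omega(h_n)\to0$. Fix $\kappa>0$ such that $\sqrt{Q(h,r)}<(1-\kappa)\omega(c,r)$. Split the features $j>s$ into two sets $J$ and $J'$, with $|J'|=\lfloor\kappa p\rfloor$.

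*An approximate fit on $J$.* Let $U$ consist of those $u\in\mathcal U((1-\kappa)c,r)$ that involve only $J$ and satisfy $\|u\|_{\max}\le(D\log n/n)^{1/4}$. Lemma 2(ii) applies with $(1-\kappa)a$ in place of $a$, and gives
$$\max_{u\in U}n^{-1/2}\langle g,u\rangle\ge(1-\kappa)\omega(c,r)-o_P(1).$$
Let $\mathcal K=\prod_i(I(y_i)-h_n(x_i))$. For $u\in U$, convexity and the law of large numbers give
$$n^{-1/2}\operatorname{dist}(\|u\|\zeta,\mathcal K)\le\max_\pm n^{-1/2}\operatorname{dist}(\pm r\zeta,\mathcal K)=\sqrt{Q(h,r)}+o_P(1).$$
So $\Delta'<0$ whp. Applying (5) given the data, we get $\Delta=0$ whp. Also $\Delta^2/n\le n^{-1}\sum_i\ell(y_i,h_n(x_i))$ is uniformly integrable, so $\mathbb E\Delta^2=o(n)$.

Let $U_\varepsilon$ be a maximal $\varepsilon$-separated subset of $U$. Restricting the minimum to $U_\varepsilon$ increases $\Delta$ by at most $\sup_{\mathcal U(2c,\varepsilon)}\|Gu\|$. By Chevet's inequality, Gaussian concentration and Lemma 2(i), this supremum has $L^2$ norm at most $\sqrt n\,(\varepsilon+\omega(2c,\varepsilon)+o(1))$.

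Lemma 4 with $\psi=\ell$ now gives a random $u\in U_\varepsilon$ and a vector $\varrho\in\mathbb R^n$ such that $h_n(x_i)+u(x_i)+\varrho_i\in I(y_i)$ for all $i$, and
$$\limsup\mathbb E\|\varrho\|^2/n\le\big(\varepsilon+\omega(2c,\varepsilon)\big)^2.\tag{6}$$
The vector $\varrho$ is independent of the features in $J'$. By adjusting the intercept, we may assume $\sum_i\varrho_i=0$.

*A subspace on $J'$.* Let $k$ be a power of two of order $C_1\lambda_n^{-2}$, where $C_1$ is a large constant. Note that $k=o(D)$. We form cells as follows.

- For flat weights, group the bins into $k$ cells of length at least $1/(2k)$.
- For square-root weights, in the reversed orientation, divide each interval $(2^l/D,2^{l+1}/D]\subset[0,1]$ with $2^l\ge k$ into $k$ equal cells.

In both cases there are $m\asymp kL\asymp C_1n/p$ cells. At the ends of a cell, $w^2$ is at most $2k$ times its length.

Let $V_0\subset V$ consist of the functions that are constant on each cell and zero elsewhere. By Cauchy–Schwarz, $T\le2\sqrt{2km}\,\|\cdot\|$ on $V_0$. Hence $\Omega\le C\|\cdot\|$ on $H_0=V_0^{J'}$, where $C$ depends on neither $n$ nor $\varepsilon$. Choose $C_1$ so that $\dim H_0\ge2n$.

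*The exact correction.* Let $\phi_i$ be the projection of $\phi(x_i)$ on $H_0$. Let $\Gamma$ be the Gram matrix of the $\phi_i$, and let $\rho_i$ be the distance from $\phi_i$ to the span of the others. Given the others, isotropy yields $\mathbb E\rho_i^2\ge n$.

The distance $\rho_i$ is a convex 1-Lipschitz function of independent blocks of diameter at most $2\sqrt D$. By Talagrand's convex distance inequality [20], it deviates from its median by more than $x$ with probability at most $4e^{-x^2/(16D)}$. Since $D\log n=o(n)$, the event $\mathcal G=\{\min_i\rho_i^2\ge n/2\}$ holds whp.

On $\mathcal G$ we have $\operatorname{tr}\Gamma^{-1}=\sum_i\rho_i^{-2}\le2$. The matrix $\mathbb E[\Gamma^{-1}\mathbf 1_{\mathcal G}]$ is positive semidefinite and invariant under permutations. On vectors of zero sum, it therefore acts as a scalar at most $2/(n-1)$. Consequently the least-norm $u'\in H_0$ with $u'(x_i)=\varrho_i$ for all $i$ satisfies
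$$\mathbb E\big[\|u'\|^2\mathbf 1_{\mathcal G}\big]=\mathbb E\big[\varrho^\top\Gamma^{-1}\varrho\,\mathbf 1_{\mathcal G}\big]\le\frac{2\,\mathbb E\|\varrho\|^2}{n-1}.$$
The function $h_n+u+u'$ is an interpolant with $\Omega\le(1-\kappa)c+C\|u'\|+o(1)$. Apply (6) and Markov's inequality, and let $\varepsilon\to0$. $\square$

### 5.5 What every cheap interpolant must satisfy

With $X'$ an independent copy of $X$, measure the spread of $f$ by
$$\Sigma(f)^2=\sum_j\mathbb E\big[(f_j(X_j)-f_j(X_j'))^2\wedge1\big].$$
Let $\mathcal F(c,M)$ be the set of additive step functions with $\Omega(f)\le c$, $\Sigma(f)\le M$ and $\|f\|_\infty\le n^2$.

**Splitting a predictor.** Put $\delta_l=2^{-3^l}$, so that $\delta_{l+1}=\delta_l^3$. Let $N\to\infty$ so slowly that $\delta_{2N}^{-2}D\log n=o(n)$.

Take $f\in\mathcal F(c,M)$. By Fubini's theorem, we can subtract from each $f_j$ one of its values so that $\sum_j\mathbb E(f_j^2\wedge1)\le M^2$. The layers $v_j^l=[f_j]_{\delta_l}-[f_j]_{\delta_{l+1}}$ satisfy $\sum_l(v_j^l)^2\le f_j^2\wedge1$. Choose the index $l\in[N,2N)$ that minimizes $\sum_j\mathbb E(v_j^l)^2$. This minimum is at most $M^2/N$.

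Let $u_j$ and $v_j$ be the centered versions of $[f_j]_{\delta_{l+1}}$ and $v_j^l$. Both are obtained from $f_j$ by 1-Lipschitz maps, so
$$u\in\mathcal U(c,M),\qquad\|u\|_{\max}\le2\delta_l^3,\qquad v\in\mathcal U(c,M/\sqrt N).$$
The remainder $f-u-v$ is a constant plus $\sum_j(f_j-[f_j]_{\delta_l})$. The supports of these components have total length at most $M^2\delta_l^{-2}$. Round the constant and the values of the components toward zero, to multiples of $n^{-2}$. Call the result $h_f$, and put $r_f=\|u\|$. Then
$$f=h_f+u+v+O(1/n)\quad\text{uniformly on }[0,1]^p.$$

The function $h_f$ uses at most $M^2\delta_{2N}^{-2}D$ bins, each with polynomially many possible values. So $(l,h_f)$ takes only $e^{o(n)}$ values. For each of them, $h_f$ and the corresponding set of functions $u$ form an admissible pair. In particular, Lemma 3 gives
$$\sup_{f\in\mathcal F(c,M)}\big|\mathbb E\Psi(X_S,Y,f(X))-\mathbb E\Psi(X_S,Y,h_f(X)+r_fZ)\big|\to0\tag{7}$$
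for the test functions $\Psi$ of Section 3.

Fix any sequence $\varepsilon_n\to0$. Say that $f$ *nearly fits* if
$$\|f\|_\infty\le n^2\qquad\text{and}\qquad\frac1n\sum_i\operatorname{dist}(f(x_i),I(y_i))\le\varepsilon_n.$$
Define $Q_K$ like $Q$, with $\ell\wedge K$ in place of $\ell$.

**Proposition 2.** *Fix $c,M,K,\alpha>0$. Whp, every $f\in\mathcal F(c,M)$ that nearly fits satisfies*
$$\sqrt{Q_K(h_f,r_f)}\le\omega(c,r_f)+\alpha.$$

**Proof.** Call $f$ *bad* if it violates the inequality. This property does not depend on the data. Fix a value $(l,h)$. Let $U$ be the set of parts $u$ of bad functions with this value, and let $U_\varepsilon$ be a maximal $\varepsilon$-separated subset of $U$. Define $M_n$ and $M_n'$ from $(h,U_\varepsilon)$, with $\psi=\ell\wedge1$. The estimates below hold along every sequence of values $(l,h)$, and hence uniformly.

*Gaussian features.* We claim that $M_n'\ge\kappa^3$ whp, for some $\kappa\in(0,1)$ depending only on $(M,K,\alpha)$.

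If $M_n'<\kappa^3$, then some $u\in U_\varepsilon$ has loss below $\kappa^2$ on a set $A$ of at least $(1-\kappa)n$ rows. Define $\Delta_A$ and $\Delta_A'$ as in (4), using these rows, the set $U_\varepsilon$ and the intervals $I(y_i)-h(x_i)$. Then $\Delta_A<\kappa\sqrt n$.

The law of large numbers gives, uniformly in $r\in[0,M]$ and in $A$,
$$\frac1n\sum_{i\in A}\ell\big(y_i,h(x_i)+r\zeta_i\big)\ge\frac1n\sum_{i=1}^n\Big(\ell\big(y_i,h(x_i)+r\zeta_i\big)\wedge K\Big)-K\kappa\ge Q_K(h,r)-K\kappa-o_P(1).$$
Combined with badness and Lemma 2(i), this yields
$$\min_A\Delta_A'\ge\sqrt n\,\big(\alpha-\sqrt{K\kappa}-o_P(1)\big).$$
Take $\kappa$ with $\kappa\le\alpha/4$ and $\sqrt{K\kappa}\le\alpha/4$. Then whp the data are such that every $\Delta_A'$ has conditional median at least $\alpha\sqrt n/2$.

Each $\Delta_A'$ is $\sqrt2M$-Lipschitz in $(\zeta,g)$. For such data, Gaussian concentration and (4) give
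$$\mathbb P\big(\Delta_A<\kappa\sqrt n\mid\text{data}\big)\le2e^{-n\alpha^2/(64M^2)}.$$
There are at most $(e/\kappa)^{\kappa n}$ sets $A$, so the claim holds for small $\kappa$.

*Encoded features.* Lemma 4 gives $\mathbb EM_n\ge\kappa^3-o(1)$. Changing one observation changes $M_n$ by at most $1/n$. By the bounded differences inequality, $\mathbb P(M_n\le\kappa^3/2)$ is exponentially small in $n$. So whp $M_n>\kappa^3/2$ simultaneously for all $e^{o(n)}$ values of $(l,h)$.

Suppose now that a bad $f$ nearly fits. Choose $u'\in U_\varepsilon$ within $\varepsilon$ of its part $u$. For large $n$ we have $u-u'+v\in\mathcal U(3c,2\varepsilon)$. Since $\ell\wedge1\le\sqrt\ell$, the corresponding $M_n$ satisfies
$$M_n\le\sup_{z\in\mathcal U(3c,2\varepsilon)}\frac1n\sum_i|z(x_i)|+o(1).$$
By Lemma 2(iii), the right side exceeds $\kappa^3/2$ with probability at most
$$2\kappa^{-3}\big(2\varepsilon+4\omega(3c,2\varepsilon)\big)+o(1).$$
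As $\kappa$ does not depend on $\varepsilon$, letting $\varepsilon\to0$ concludes. $\square$

**Lemma 5.** *Under Assumption 1, for every $c$ there is an $M$ such that whp every $f$ that nearly fits and has $\Omega(f)\le c$ satisfies $\Sigma(f)\le M$.*

**Proof.** If $\Sigma(f)>M$, choose $\tau\in(0,1)$ with $\Sigma(\tau f)=M$. Let $I_0(y)$ be the convex hull of $I(y)\cup\{0\}$, and let $\ell_0$ be the corresponding loss. The function $\tau f$ belongs to $\mathcal F(c,M)$ and nearly fits for $I_0$. By Proposition 2 and (7), whp all such functions satisfy
$$\mathbb E\big[\ell_0(Y,\tau f(X))\wedge M^2\big]\le\big(\omega(c,M)+1\big)^2.\tag{8}$$

Esseen's inequality [21] states that a sum of independent variables $\xi_j$ lies in a given unit interval with probability at most $C\big(\sum_j\mathbb E[(\xi_j-\xi_j')^2\wedge1]\big)^{-1/2}$. Here the $\xi_j'$ are independent copies and $C$ is absolute. Hence $\mathbb P(|\tau f(X)|>\kappa M)\ge1/2$ for an absolute $\kappa\in(0,1)$ and all large $M$.

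On this event, $\ell_0\ge(\kappa M-|Y|)_+^2$ in regression. In classification, $\ell_0\ge\kappa^2M^2$ with conditional probability at least $\eta_0$. The left side of (8) is thus at least a constant times $M^2$, whereas the right side is $o(M^2)$. This is impossible for large $M$. $\square$

### 5.6 Proofs of Theorems 1 and 2

Let $\mathcal A^+$ consist of the sums of an element of $\mathcal A$ and a square-integrable function of the features $j>s$.

**Step 1: the limiting problem.** We show that there are $c^*>0$, $h^*\in\mathcal A$ and $r^*>0$ with the following property.

(P) We have $Q(h^*,r^*)=\omega(c^*,r^*)^2$. If $h_n\in\mathcal A^+$, the $r_n\ge0$ are bounded, and $Q(h_n,r_n)\le\omega(c^*,r_n)^2+o(1)$, then $\|h_n-h^*\|\to0$ and $r_n\to r^*$.

*Case $\gamma=0$.* Here $\omega(c,r)^2=4cr$. Put $\eta_0=1$ in regression. In both models, $z\mapsto\mathbb E[\ell(Y,z)\mid X]-\eta_0z^2$ is convex. So $Q$ is strongly convex on $\mathcal A\times\mathbb R$. It is also continuous and bounded away from zero.

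It follows that the infimum $q^*$ in (1) is positive, and that minimizing sequences are bounded. Thus $Q(h,r)-q^*r$ has minimum zero, attained at a unique point $(h^*,r^*)$, and $r^*>0$. Moreover,
$$Q(h,r)-q^*r\ge\eta_0\big(\|h-h^*\|^2+(r-r^*)^2\big).$$
This extends to $\mathcal A^+$, because adding a centered function $v$ of the other features increases $Q$ by at least $\eta_0\|v\|^2$. So (P) holds with $c^*=q^*/4$.

*Case $\gamma>0$, regression.* Here $Q(h,r)=\sigma^2+\|h-h^*\|^2+r^2$, where $h^*$ is the best additive predictor. Let
$$c^*=\sigma\max_{t>0}\frac{\sqrt{(1-a(t))_+}}{t}.$$
The maximum is attained at some $t_\gamma$, and $a_\gamma=a(t_\gamma)\in(0,1)$.

The region above the curve $t\mapsto(tc^*/\sigma,\sqrt{a(t)})$ is convex and avoids the open unit disc. It touches the unit circle at $(\sqrt{1-a_\gamma},\sqrt{a_\gamma})$. This contact point, and hence $t_\gamma$, is unique, and the region lies beyond the tangent there. With $r^*=\sigma\sqrt{a_\gamma/(1-a_\gamma)}$, this last fact reads $\omega(c^*,r^*)^2=\sigma^2+r^{*2}$. On the other hand, for every $r\ge0$,
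$$\omega(c^*,r)\le\sigma\sqrt{1-a_\gamma}+r\sqrt{a_\gamma}\le\sqrt{\sigma^2+r^2},$$
and the second inequality is strict unless $r=r^*$. This proves (P).

**Step 2: removing the truncation.** Let $h_n$ be additive step functions, let $r_n\in[0,M]$, and let $K_n\to\infty$. Suppose that
$$Q_{K_n}(h_n,r_n)\le\omega(c^*,r_n)^2+o(1).\tag{9}$$
We show that $h_n(X)\to h^*(X)$ in probability and that $r_n\to r^*$. It suffices to argue along subsequences.

Assumption 1 and (9) give $\mathbb E(h_n(X)^2\wedge K_n)=O(1)$. So $h_n(X)$ is tight, and its limit laws have finite variance.

Write $h_n$ as a sum of $s+1$ independent terms: one for each feature $j\le s$, with median zero, and one for all the rest. By symmetrization, each term is tight. Pass to a subsequence along which each term converges in law. The limits are independent and their sum is square-integrable, so each is square-integrable.

Clip each term at a level tending to infinity so slowly that its second moment converges to that of its limit. The sum $\tilde h_n$ of the clipped terms belongs to $\mathcal A^+$. It satisfies $\mathbb P(\tilde h_n(X)\ne h_n(X))\to0$, and $\tilde h_n(X)^2$ is uniformly integrable. Therefore
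$$Q(\tilde h_n,r_n)\le Q_{K_n}(h_n,r_n)+o(1),$$
and (P) applies.

**Step 3: conclusion.** Consider any random $\hat f$ that nearly fits whp and has $\Omega(\hat f)\le c^*+o_P(1)$. By Lemma 5, $\Sigma(\hat f)\le M$ whp for a fixed $M$. Apply Proposition 2 with $c\downarrow c^*$, $K\uparrow\infty$ and $\alpha\downarrow0$ sufficiently slowly. Whp, the pair $(h_{\hat f},r_{\hat f})$ then satisfies (9), with deterministic $K_n$ and a deterministic error term. Step 2 and (7) give
$$\hat f\rightsquigarrow h^*+r^*Z.\tag{10}$$

Next, fix $c<c^*$. We claim that whp no $f$ with $\Omega(f)\le c$ nearly fits. Otherwise, the same argument would produce, along a subsequence, deterministic pairs satisfying (9) with $c$ in place of $c^*$. By Step 2 they converge to $(h^*,r^*)$. Fatou's lemma then gives
$$Q(h^*,r^*)\le\omega(c,r^*)^2<\omega(c^*,r^*)^2,$$
which contradicts (P).

An interpolant with $\Omega(f)=O(1)$ has oscillation at most $\sqrt D\operatorname{bina}(f)=o(n^2)$. It takes the value $y_1$ in regression, and whp it takes both signs in classification. So whp all such interpolants nearly fit.

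Proposition 1 applies to every $c>c^*$. Together with the claim, it shows that $\lambda_n\mathcal B_n/\sqrt n\to c^*$ in probability. Hence (10) covers all nearly optimal interpolants. When $\gamma=0$, the constant in Theorem 1 is $q^*/(4\sqrt{c_0})=\sqrt6\,q^*/(2\pi)$.

**Step 4: the limits of $v$.** As $\gamma\to0$, substitute $t=\tau\sqrt{c_0\gamma}$. By Lemma 1(b), the rescaled objective converges locally uniformly to $(1-\tau^{-2})\tau^{-2}$. It is at most $\tau^{-2}$, and it is negative for small $\tau$. Its maximizer therefore tends to $\sqrt2$, so $a_\gamma\to1/2$ and $v(\gamma)\to1$.

Now let $m(\gamma)=\max_t(1-\gamma\mathcal E_\infty(t))/t^2$. Evaluating at $t_\gamma$ gives
$$m(\gamma/2)\ge(1+a_\gamma/2)\,m(\gamma).$$
If $a_\gamma$ stayed bounded away from zero as $\gamma\to\infty$, we would have $m(\gamma)=O(\gamma^{-\epsilon})$ for some $\epsilon>0$. But the choice $t=\gamma^{\epsilon/4}$ and the rapid decay of $\mathcal E_\infty$ give $m(\gamma)\ge\gamma^{-\epsilon/2}/2$ for large $\gamma$. So $\liminf_{\gamma\to\infty}v(\gamma)=0$. $\square$

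### 5.7 Proofs of the corollaries

**Corollary 1.** With $h^*$ the best additive predictor, the ratio in (1) is $(\sigma^2+\|h-h^*\|^2+r^2)/r$. It is smallest at $(h^*,\sigma)$, where it equals $2\sigma$. $\square$

**Corollary 2.** Since $r^*>0$, the limit law has no atom at zero, so the test error converges. At every $x$, the limiting rule predicts each label with positive probability. This gives the comparison with the Bayes error.

In the one-feature model, $h^*$ can be optimized pointwise. It equals a constant $b$ times the clean label, and the excess error is $(1-2\eta)\Phi(-b/r^*)$. Put $x=(b-1)/r$, $y=(b+1)/r$ and $\chi(z)=\mathbb E(z+Z)_+^2$. The ratio in (1) becomes
$$\frac{2}{y-x}\big\{(1-\eta)\chi(-x)+\eta\chi(y)\big\},\qquad x<y.$$
Its stationarity equations are
$$(1-\eta)\chi'(-x)=\eta\chi'(y),\qquad y-x=\frac{\chi(-x)}{\chi'(-x)}+\frac{\chi(y)}{\chi'(y)}.$$
Since $\chi'$ is positive and increasing, the first equation shows that $y>|x|$, and that $y\to\infty$ as $\eta\to0$.

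We have $\chi(z)/\chi'(z)=z_+/2+O(1)$ on $\mathbb R$. The second equation therefore forces $x\to\infty$ and $y=2x+O(1)$. Since $\log\chi'(-x)\sim-x^2/2$, the first equation now gives $x^2/2\sim\log(1/\eta)$. Finally, $b/r^*=(x+y)/2=3x/2+O(1)$, so
$$\log\Phi(-b/r^*)\sim-\tfrac94\log(1/\eta).\qquad\square$$

**Corollary 3.** Choose $D$ with $n/\sqrt p\ll D\ll n/\log n$. Assumption 2 then holds for flat weights, with $\gamma=0$. Interpolants on this grid are among the competitors, which gives the upper bound on the least total variation.

Let $f$ be an interpolant with free cut-points and total variation $O(n/\sqrt p)$. Let $\bar f$ be obtained by averaging its components over the bins. Averaging increases neither the total variation nor the supremum norm. When no bin has more than $2n/D$ samples,
$$\mathbb E|f(X)-\bar f(X)|+\frac1n\sum_i|f(x_i)-\bar f(x_i)|\le\frac3D\sum_jT(f_j)=O\Big(\frac{n}{D\sqrt p}\Big)\to0.$$
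So $\bar f$ nearly fits whp. Step 3 of Section 5.6 gives the matching lower bound and the limit law for $\bar f$, and both transfer to $f$. $\square$
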